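# SELECTIVE CLASSIFIER ENSEMBLES WITHOUT DEFINITE SAMPLES: FROM VANISHING TO FULL COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective classifier answers only when it is confident, and averaging several such classifiers usually lowers the selective risk. The existing explanation applies below an unspecified coverage and needs *definite samples*, on which all members output identical probabilities. We address both restrictions. First, we compute the limiting selective risk of the ensemble without definite samples. This gives a criterion that contains the earlier theorem and is necessary and sufficient except in the case of a tie. Second, for conditionally independent members in a latent score model, we prove that the ensemble wins at every coverage reached by confidence thresholds of at least 1/2. For two classes this is the entire risk-coverage curve, including coverage 1. The proof needs two inequalities on the members' ROC curves. We show that they are necessary for such a guarantee and that all log-concave exponential families satisfy them, including Gaussian logits and Dirichlet outputs. With three classes, the guarantee can fail at lower thresholds.

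## 1 INTRODUCTION

Abstention lets a classifier trade the number of its answers against their reliability. A strong way to make this trade is to average the probabilities of several models and threshold the largest entry (Lakshminarayanan et al., 2017). Its success does not follow from Jensen's inequality, because the selective risk is not convex.

The paper *Selective Classifier Ensemble*, cited below as SCE, proves in its Theorem 2 that this ensemble beats a member at all coverages below some $\phi_0>0$. The argument shows that, as coverage vanishes, the ensemble accepts essentially only samples on which the members agree exactly. SCE raises two questions: whether exact agreement can be dropped, and whether the analysis can reach coverage 1. Our contributions concern both.

- **An exact criterion at low coverage.** Theorem 1 expresses the ensemble's limiting risk as a weighted average of the member's error rates. It needs no definite samples and implies the theorem of SCE. Merely replacing exact agreement by a small standard deviation makes that theorem false (Proposition 7).
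- **An explicit range of coverage.** Under global assumptions, Theorem 3 proves dominance for every ensemble size at all thresholds of at least $1/2$, and hence at every coverage for two classes. Its condition on ROC curves is exact (Proposition 4).
- **A guarantee for any number of classes.** Suppose the members are Dirichlet distributed around the true class probabilities, and the Bayes error is $R_B<1/2$. Then every ensemble wins at least up to coverage $1-2R_B$, and every sufficiently large ensemble wins at all coverages (Corollary 6).

## 2 PROBLEM FORMULATION OF SELECTIVE CLASSIFICATION

A random sample has a label $Y\in\{1,\dots,K\}$, and a model outputs a probability vector $\pi=(\pi^1,\dots,\pi^K)$. The *softmax response* (SR) classifier predicts $\arg\max_k\pi^k$ if its confidence $C=\max_k\pi^k$ exceeds a threshold $\tau$, and otherwise abstains. Let $Err$ be the event that the arg max differs from $Y$. The coverage and the selective risk (Geifman & El-Yaniv, 2017) are
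$$\phi=\Pr(C>\tau),\qquad R(\phi)=\Pr(Err\mid C>\tau).$$
As in SCE, confidence scores have no atoms, so $R$ is defined on all of $(0,1]$. We write $G(\phi)=\phi(1-R(\phi))$ for the probability of an accepted and correct answer.

The probability may be over the sample alone, with the models fixed. It may also include the training seeds, in which case $\phi$ and $G$ are averages over seeds.

## 3 RELATED WORK

We first state the result being improved and then credit the tools we use.

### 3.1 ENSEMBLES IN SELECTIVE CLASSIFICATION

Let $D$ be the event that all members give the same output, and let $A$ be its complement. SCE takes both to have positive probability and assumes the following.

- **(S1)** The limits $e_A,e_D$ of $\Pr(Err\mid A,C\ge\tau)$ and $\Pr(Err\mid D,C\ge\tau)$ as $\tau\to1$ satisfy $e_A>e_D$.
- **(S2)** The densities of the member's confidence given $A$ and given $D$ have finite positive limits at 1.
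- **(S3)** Given $A$, the members' probabilities for each class have a bounded joint density.

Its conclusion compares the ensemble with an individual member:
$$\exists\,\phi_0>0\quad\forall\,\phi\in(0,\phi_0):\qquad R_{\rm ens}(\phi)<R_{\rm ind}(\phi).\tag{1}$$
Ding et al. (2023) likewise prove dominance within a range of coverage, and trace the gain to samples on which the members diverge.

### 3.2 ENSEMBLES AT FULL COVERAGE

Theisen et al. (2023) show that a majority vote is no worse than the average member under a competence condition. Mattei & Garreau (2023) study how convex and non-convex losses change with ensemble size. Our problem has the additional difficulty that the two classifiers accept different samples and use different thresholds.

### 3.3 MONOTONE EVENTS AND TAIL ASYMPTOTICS

Comparisons of a monotone system with one component go back to Moore & Shannon (1956). Bobkov (1996) characterized the log-concave product measures for which coordinate half-spaces are extremal under uniform enlargement. The product inequalities (3) and their extension to many coordinates come from that work. Lemma 8 adapts this mechanism to pairs of laws that need not be translates, and we prove it in full.

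Our single-crossing argument follows the idea of Lehmann (1988). Monotone hazard ratios, which appear in Proposition 5, are studied as relative ageing by Sengupta & Deshpande (1994). The tail calculation for Theorem 1 is in the spirit of Breiman (1965) and Resnick (2002).

## 4 METHOD

We analyze the SR ensemble without modification. Given $M\ge2$ members, it applies SR to
$$\pi_{\rm ens}=\frac1M\sum_{m=1}^M\pi_m.$$
The individual model is any one member, which we number 1. From now on $C$ and $Err$ refer to it. Define
$$U=1-C,\qquad V=1-C_{\rm ens},\qquad \Theta=U/V.$$
Each member gives the ensemble's predicted class probability at least $1-MV$. Hence $0<\Theta\le M$, and all members predict that class when $V<1/(2M)$.

We call $\Theta$ the *agreement ratio*. It equals 1 on definite samples and is small when the other members do not share the individual's confidence.

## 5 THEORETICAL ANALYSIS OF THE ENSEMBLE

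Section 5.1 gives one assumption for low coverage and a separate set of three for the explicit range. Section 5.2 states the results. The proofs are in Appendix A.

### 5.1 ASSUMPTIONS

**Assumption 1 (regular tail).** There are $\alpha>0$ and a positive function $b$, with $b(cu)/b(u)\to c^\alpha$ as $u\to0^+$ for every $c>0$, such that:

(a) For all but countably many $\theta\in(0,M)$, the finite limits
$$w(\theta)=\lim_{u\to0^+}\frac{\Pr(U\le u,\Theta>\theta)}{b(u)},\qquad w_{Err}(\theta)=\lim_{u\to0^+}\frac{\Pr(Err,U\le u,\Theta>\theta)}{b(u)}$$
exist, and $w$ is positive somewhere.

(b) The quantity $\eta(\epsilon)=\limsup_{v\to0^+}\Pr(V\le v,U\le\epsilon v)/b(v)$ tends to 0 as $\epsilon\to0$.

Part (b) is automatic if $\Pr(U\le u)=O(b(u))$. Where $w(\theta)>0$, put $e(\theta)=w_{Err}(\theta)/w(\theta)$. This is the member's limiting error rate on confident samples whose agreement ratio exceeds $\theta$.

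For the other assumptions, let $\mathcal K$ be the set of classes $k$ such that $\Pr(\pi_m^k>1/2)>0$ for some $m$. We take $\mathcal K$ to be nonempty.

**Assumption 2 (latent scores).** Each $k\in\mathcal K$ has a random score $S^k$ in a set $I\subset\mathbb R$. Given $S^k=s$, the variables $\mathbb I\{Y=k\},\pi_1^k,\dots,\pi_M^k$ are independent, and $\pi_m^k$ has an atomless law $P_{m,s}$ that does not depend on $k$.

Members with independent seeds are independent given the input. The substantive requirement is that one number describe the evidence for a class. The distribution of the scores and the dependence between classes are otherwise unrestricted.

**Assumption 3 (ordered scores).** Let $J$ be uniform on $\mathcal K$ and independent of everything else. Then $q(s)=\Pr(Y=J\mid S^J=s)$ is nondecreasing on $I$.

This assumption concerns only order and does not require calibration.

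**Assumption 4 (ROC curves).** For all $s<s'$ in $I$, there is a concave increasing bijection $r=r_{s,s'}$ of $[0,1]$ such that
$$P_{m,s'}((z,1])=r\big(P_{m,s}((z,1])\big)\qquad\text{for all }m,z,\tag{2}$$
and, for all $p,p'\in[0,1]$,
$$r(pp')\le r(p)r(p'),\qquad r(p+p'-pp')\le r(p)+r(p')-r(p)r(p').\tag{3}$$

Here $r$ is the ROC curve with which a member distinguishes score $s'$ from score $s$. Condition (3) says that the AND and the OR of two independent threshold tests do not fall below this curve. It does not involve the ensemble size or the averaging rule.

We call the model *nondegenerate* if every $P_{m,s}$ has support $[0,1]$, every $r_{s,s'}$ is strictly concave, and $q(S^J)$ is not almost surely constant.

### 5.2 ANALYSIS RESULTS

At low coverage, the ensemble reweights the member's confident samples according to their agreement ratios. The first theorem identifies the weights.

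**Theorem 1.** *Under Assumption 1,*
$$\lim_{\phi\to0^+}R_{\rm ens}(\phi)=\bar e:=\frac{\int_0^M e(\theta)w(\theta)\theta^{\alpha-1}\,d\theta}{\int_0^M w(\theta)\theta^{\alpha-1}\,d\theta}.\tag{4}$$
*Put $\rho=\liminf_{\phi\to0^+}R_{\rm ind}(\phi)$. Then (1) holds if $\bar e<\rho$ and fails if $\bar e>\rho$. The hypotheses of SCE imply Assumption 1 and $\bar e=e_D<\rho$.*

In particular, (1) holds if $e(\theta)\le\rho$ wherever $e$ is defined, with strict inequality on a set of positive measure. Thus definite samples can be dispensed with when agreement lowers the error rate at every cut-off of $\Theta$.

Higher coverages need a different mechanism: averaging improves the separation between every two score levels. Write $a_{\rm ens}(s;\tau)=\Pr(\pi_{\rm ens}^k>\tau\mid S^k=s)$.

**Proposition 2.** *Under Assumptions 2 and 4, for all $s<s'$ and $\tau\in(0,1)$,*
$$a_{\rm ens}(s';\tau)\ge r_{s,s'}\big(a_{\rm ens}(s;\tau)\big).$$
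*The inequality is strict in a nondegenerate model.*

At equal coverage, the ensemble therefore moves acceptance from lower scores to higher ones. This yields our main result.

**Theorem 3.** *Let Assumptions 2–4 hold, and put*
$$\phi_*=\min\{\Pr(C>1/2),\ \Pr(C_{\rm ens}>1/2)\}.$$
*For every $K\ge2$ and $M\ge2$,*
$$R_{\rm ens}(\phi)\le R_{\rm ind}(\phi)\qquad\text{for all }\phi\in(0,\phi_*].$$
*In a nondegenerate model the inequality is strict throughout this range. If $K=2$, then $\phi_*=1$.*

No ROC curve outside (3) admits this guarantee.

**Proposition 4.** *Let $r$ be any concave increasing bijection of $[0,1]$ that violates (3). There is a model with $K=M=2$ and $I=\{0,1\}$ that satisfies Assumptions 2 and 3, and satisfies (2) with this $r$, in which the ensemble is strictly worse than both members at some coverage.*

## 6 EXAMPLES

This section is analytical, and we report no experiments.

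### 6.1 VERIFICATION OF THE ASSUMPTIONS

Assumption 1 can hold when the members never coincide. Suppose that, for each $k$, the vector $(1-\pi_m^k)_{m\le M}$ has a density that is continuous and positive at the origin. Suppose its subdensity on $\{Y\ne k\}$ is also continuous there. For small $u$, the event $\{U\le u,\Theta>\theta\}$ says that one of these vectors, divided by $u$, lies in the bounded set $\{x\ge0:x_1\le1,\ \bar x<x_1/\theta\}$, where $\bar x$ is the coordinate mean. This gives (a) with $b(u)=u^M$. Part (b) holds because the volume of $\{x\ge0:\bar x\le1,\ x_1\le\epsilon\}$ tends to zero.

Assumption 4 holds for a broad class of laws.

**Proposition 5.** *Let $f$ be positive and log-concave on $\mathbb R$, and let $h_m:\mathbb R\to(0,1)$ be increasing bijections. Suppose $P_{m,s}$ is the law of $h_m(Z)$, where $Z$ has density proportional to $e^{sz}f(z)$. Then Assumption 4 holds, with full supports and strictly concave ROC curves.*

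**Gaussian logits.** Let $K=2$ and $\operatorname{logit}\pi_m^1=L+\sigma\xi_m$, where $\sigma>0$ and the $\xi_m$ are independent standard normals, independent of $(L,Y)$. Suppose the probability that the sign of $L$ gives the correct class is at least $1/2$, nondecreasing in $|L|$, and not almost surely $1/2$. Take $S^1=-S^2=L/\sigma^2$ and $f(z)=e^{-z^2/(2\sigma^2)}$. By Theorem 3, the ensemble strictly wins at every coverage in $(0,1]$, whatever the distribution of $L$.

**Dirichlet outputs.** These are a standard model for the outputs of ensemble members (Malinin et al., 2020).

**Corollary 6.** *Let $\mu$ have any distribution on the open probability simplex, with $R_B=1-\mathbb E\max_k\mu^k<1/2$. Fix $\beta>0$. Given $\mu$, let $Y\sim\mu$ and $\pi_1,\dots,\pi_M\sim\mathrm{Dirichlet}(\beta\mu)$ be independent.*

*(a) For every $M\ge2$, the ensemble strictly wins on $(0,\phi_*]$, and $\phi_*\ge1-2R_B$.*

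*(b) For all sufficiently large $M$, it strictly wins on all of $(0,1]$.*

For example, with a Bayes error of 5%, two members suffice up to coverage 90%. In both the Gaussian and the Dirichlet model $\Pr(D)=0$, so the theorem of SCE applies at no coverage.

### 6.2 LIMITS OF THE GUARANTEES

The experiments of SCE treat a sample as definite if the standard deviation (STD) of the members' outputs is small. The first example below shows that its theorem does not survive this substitution. The second shows that $\phi_*$ cannot be replaced by 1 in Theorem 3.

**Proposition 7.** *(a) For every $\epsilon\in(0,1/3)$, there is a model with $K=M=2$ in which (S1)–(S3) hold for $D=\{\mathrm{STD}<\epsilon\}$, but the ensemble is strictly worse than both members at all sufficiently small coverages.*

*(b) There is a nondegenerate Dirichlet model with $K=3$ and $M=2$, satisfying Assumptions 2–4, in which the ensemble is strictly worse than both members at some coverage.*

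## 7 DISCUSSION

Theorem 1 weakens the hypotheses of SCE and determines the limiting risk. Theorem 3 has a stronger conclusion, but its hypotheses do not follow from (S1)–(S3). Those conditions constrain the labels only as confidence tends to 1, so a global conclusion needs additional information. The main restriction of Theorem 3 is the one-dimensional score. We leave open the case in which evidence and noise level vary separately across inputs.

## 8 CONCLUSION

Exact agreement is not needed to explain the selective classifier ensemble. At vanishing coverage, its risk is determined by the agreement ratio. In the latent score model, two inequalities for a single ROC curve give dominance at all thresholds of at least $1/2$, which includes ordinary binary classification.

## A PROOFS

Section A.1 treats low coverage. Sections A.2 and A.3 pass from a one-variable inequality to ROC curves and then to selective risk. The remaining sections prove necessity and verify the examples.

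### A.1 PROOF OF THEOREM 1

Let $E$ be the sure event or $Err$, and let $w_E$ be the corresponding nonincreasing limit function, with $w_E(M)=0$. Choose $0<\epsilon=\theta_0<\dots<\theta_n=M$ at which the limits exist. Since $V\le v$ is equivalent to $U\le\Theta v$, the probability $\Pr(E,V\le v,\Theta>\epsilon)$ lies between the two sums
$$\sum_{i=1}^n\Pr(E,\ \theta_{i-1}<\Theta\le\theta_i,\ U\le t_iv)$$
obtained from $t_i=\theta_{i-1}$ and from $t_i=\theta_i$. After division by $b(v)$, these converge to $\sum_it_i^\alpha[w_E(\theta_{i-1})-w_E(\theta_i)]$. Summing by parts and refining the partition gives
$$\lim_{v\to0^+}\frac{\Pr(E,V\le v,\Theta>\epsilon)}{b(v)}=\epsilon^\alpha w_E(\epsilon)+H_E(\epsilon),\qquad H_E(\epsilon):=\alpha\int_\epsilon^Mw_E(\theta)\theta^{\alpha-1}d\theta.$$

Both $\{V\le v,\Theta\le\epsilon\}$ and $\{U\le\epsilon v,\Theta>\epsilon\}$ are contained in $\{V\le v,U\le\epsilon v\}$. The first inclusion bounds the omitted contribution by $\eta(\epsilon)$. The second gives $\epsilon^\alpha w_E(\epsilon)\le\eta(\epsilon)$. Hence all limit points of $\Pr(E,V\le v)/b(v)$ lie in $[H_E(\epsilon),H_E(\epsilon)+2\eta(\epsilon)]$. Letting $\epsilon\to0$ shows that $H_E(0)$ is finite and is the limit.

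For the sure event, $H_E(0)>0$. So $\Pr(V\le v)>0$ for all $v>0$, and $\phi\to0$ forces $v\to0$. When $v<1/(2M)$, the ensemble and the member make the same predictions on $\{V\le v\}$. Taking the ratio of the two limits proves (4), and the comparison with $\rho$ follows.

Now assume the hypotheses of SCE, and let $B$ bound the densities in (S3). If $V\le v$, some class has probability at least $1-Mv$ under every member. Thus
$$\Pr(A,V\le v)\le KB(Mv)^M=o(v).\tag{5}$$
By (S2), $\Pr(D,U\le u)\sim c_Du$ and $\Pr(A,U\le u)\sim c_Au$ with $c_D,c_A>0$. On $D$ we have $\Theta=1$, and $\{U\le u,\Theta>\theta\}\subset\{V\le u/\theta\}$. Therefore Assumption 1 holds with $b(u)=u$,
$$w(\theta)=c_D\,\mathbb I\{\theta<1\},\qquad w_{Err}=e_Dw,\qquad \eta(\epsilon)\le c_D\epsilon.$$
Finally, (S1) gives $\rho=(c_Ae_A+c_De_D)/(c_A+c_D)>e_D=\bar e$. ∎

### A.2 PROOF OF PROPOSITION 2

**Lemma 8.** *Let $P,P'$ be atomless laws on $[0,1]$ with $P'((z,1])=r(P((z,1]))$, where $r$ is a concave increasing bijection satisfying (3). For every nondecreasing $a:[0,1]\to[0,1]$,*
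$$\int r(a)\,dP'\ge r\Big(\int a\,dP\Big).\tag{6}$$
*The inequality is strict if $r$ is strictly concave, $P$ has full support, and $a$ is continuous and nonconstant.*

*Proof.* The functions $\frac1n\sum_{i=1}^n\mathbb I\{a\ge i/n\}$ converge uniformly to $a$, and $r$ is continuous. It therefore suffices to treat $a=\sum_ic_i\mathbb I_{B_i}$, where the $B_i$ are nested upper intervals, possibly empty, and $(c_i)$ is a probability vector.

Fix the intervals and the mean $\bar a=\sum_ic_iP(B_i)$. The left side of (6) is concave in $(c_i)$, so it is minimized at a vertex of the feasible polytope. There are two equality constraints, so a vertex has at most two nonzero coordinates. We may thus assume
$$a=c\,\mathbb I_B+(1-c)\,\mathbb I_{B'},\qquad B'\subset B.$$
With $p=P(B)$ and $p'=P(B')$, the left side of (6) equals
$$r(c)r(p)+(1-r(c))r(p').\tag{7}$$
For fixed $c$, this is concave on the segment $\{0\le p'\le p\le1,\ cp+(1-c)p'=\bar a\}$. It suffices to check the endpoints, which are of three kinds.

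- If $p=p'$, then (7) equals $r(\bar a)$.
- If $p'=0$, then (7) equals $r(c)r(p)\ge r(cp)=r(\bar a)$.
- If $p=1$, then (7) equals $r(c)+r(p')-r(c)r(p')\ge r(c+p'-cp')=r(\bar a)$.

This proves (6).

For strictness, choose two nonzero, nonnegative Lipschitz functions $\psi_1,\psi_2$ with disjoint supports in the interior of the range of $a$. Continuity and full support give $\int\psi_i(a)\,dP>0$. Hence some nonzero linear combination $\psi$ has Lipschitz constant at most 1 and satisfies $\int\psi(a)\,dP=0$.

The maps $t\mapsto t\pm\psi(t)$ are nondecreasing and fix 0 and 1. So (6) applies to $a_\pm=a\pm\psi(a)$, which have the same $P$-mean as $a$. The law $P'$ also has full support, so $a_+\ne a_-$ with positive $P'$-probability. Strict concavity now gives
$$\int r(a)\,dP'>\tfrac12\int r(a_+)\,dP'+\tfrac12\int r(a_-)\,dP'\ge r\Big(\int a\,dP\Big).\qquad∎$$

*Proof of Proposition 2.* For $t\in\mathbb R$, put $g_{j,s}(t)=\Pr(\pi_1^k+\dots+\pi_j^k>t\mid S^k=s)$. By (2), $g_{1,s'}=r(g_{1,s})$. Induction and Lemma 8 give
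$$g_{j,s'}(t)=\int g_{j-1,s'}(t-z)\,P_{j,s'}(dz)\ge\int r\big(g_{j-1,s}(t-z)\big)\,P_{j,s'}(dz)\ge r\big(g_{j,s}(t)\big).$$
Take $j=M$ and $t=M\tau$.

In a nondegenerate model, the sum of $M-1$ members is atomless with support $[0,M-1]$. Since $(t-1,t)$ meets $(0,M-1)$, the function $z\mapsto g_{M-1,s}(t-z)$ is continuous and nonconstant on $[0,1]$. The last inequality is then strict. ∎

### A.3 PROOF OF THEOREM 3

Fix $\phi\in(0,\phi_*]$. There are thresholds $\tau,\tau_{\rm ens}\in[1/2,1)$ that give the member and the ensemble coverage $\phi$. Define
$$a_{\rm ind}(s)=P_{1,s}((\tau,1]),\qquad d(s)=a_{\rm ens}(s;\tau_{\rm ens})-a_{\rm ind}(s).$$
At such a threshold, a classifier accepts and predicts $k$ exactly when its probability for $k$ exceeds the threshold. These events are disjoint in $k$ and are null for $k\notin\mathcal K$. Equality of coverage and Assumption 2 therefore give
$$\mathbb E\,d(S^J)=0,\qquad \phi\,[R_{\rm ind}(\phi)-R_{\rm ens}(\phi)]=|\mathcal K|\;\mathbb E[d(S^J)q(S^J)].\tag{8}$$

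If $d(s)\ge0$ and $s'>s$, Proposition 2 and (2) imply
$$d(s')\ge r_{s,s'}\big(a_{\rm ens}(s;\tau_{\rm ens})\big)-r_{s,s'}\big(a_{\rm ind}(s)\big)\ge0.\tag{9}$$
Thus every score with $d<0$ lies below every score with $d\ge0$. Let $\lambda=\sup\{q(s):d(s)<0\}$, with $\lambda=0$ if the set is empty. Since $q$ is nondecreasing, $d(s)(q(s)-\lambda)\ge0$ for all $s$. By (8),
$$\phi\,[R_{\rm ind}(\phi)-R_{\rm ens}(\phi)]=|\mathcal K|\;\mathbb E\big[d(S^J)(q(S^J)-\lambda)\big]\ge0.$$

In a nondegenerate model the first inequality in (9) is strict, so $d$ has at most one zero. If it has a zero $s_0$, then $d$ is negative below $s_0$ and positive above, and we take $\lambda=q(s_0)$ instead. In either case the integrand is positive wherever $q(S^J)\ne\lambda$. This event has positive probability, which proves strictness.

If $K=2$, both confidences are at least $1/2$ and have no atoms, so $\phi_*=1$. ∎

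### A.4 PROOF OF PROPOSITION 4

Suppose (3) fails at $(p_1,p_2)$. Let $S^1$ be uniform on $\{0,1\}$, and let $Y=1$ with probability $0.6$ if $S^1=0$ and $0.9$ if $S^1=1$. Given $S^1$, draw $W_1,W_2$ independently of each other and of $Y$. They are uniform on $[0,1]$ if $S^1=0$ and have distribution function $r$ if $S^1=1$. Set
$$\pi_m^1=\tfrac34+\tfrac18\tanh\big(n(p_m-W_m)\big).$$
Then $\mathcal K=\{1\}$, Assumptions 2 and 3 hold, and both members have ROC curve $r$.

As $n\to\infty$, the ensemble's acceptance indicator at threshold $13/16$ converges almost surely to that of $\{W_1<p_1\text{ and }W_2<p_2\}$. At threshold $11/16$ it converges to that of $\{W_1<p_1\text{ or }W_2<p_2\}$. Use the threshold corresponding to the violated inequality. For large $n$, the ensemble's acceptance probabilities $a_0,a_1$ at the two scores satisfy $a_1<r(a_0)$.

At the same coverage, either member has acceptance probabilities $p,r(p)$ with $p+r(p)=a_0+a_1<a_0+r(a_0)$. Hence $p<a_0$. All three classifiers always predict class 1, and the member accepts fewer samples of score 0. Its risk is therefore strictly lower. ∎

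### A.5 PROOF OF PROPOSITION 5

Increasing bijections preserve ROC curves, so we work with $Z$. Let $f_s$ and $F_s$ be its density and distribution function, and put $\delta=s'-s>0$. The ROC curve is defined by $r(1-F_s(z))=1-F_{s'}(z)$. Its slope at $1-F_s(z)$ is $f_{s'}(z)/f_s(z)\propto e^{\delta z}$, so $r$ is strictly concave. Full support follows from $f>0$.

Let $\nu_z^+$ and $\nu_z^-$ be the probability laws on $y>0$ and $y<0$ with densities proportional to $f_s(z+y)$. For $z'>z$, log-concavity makes $f_s(z'+y)/f_s(z+y)$ nonincreasing in $y$. Both laws therefore decrease stochastically in $z$, and
$$T_\pm(z)=\int e^{\delta y}\,\nu_z^\pm(dy)$$
are nonincreasing.

Put $\bar r(p)=1-r(1-p)$. From $f_{s'}(z+y)/f_{s'}(z)=e^{\delta y}f_s(z+y)/f_s(z)$ we obtain
$$\frac{p\,r'(p)}{r(p)}\bigg|_{p=1-F_s(z)}=\frac1{T_+(z)},\qquad \frac{p\,\bar r'(p)}{\bar r(p)}\bigg|_{p=F_s(z)}=\frac1{T_-(z)}.$$
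Thus $\log r(e^x)$ is concave and $\log\bar r(e^x)$ is convex on $(-\infty,0]$. Both vanish at 0, so the first is subadditive and the second is superadditive. That is,
$$r(pp')\le r(p)r(p'),\qquad \bar r(pp')\ge\bar r(p)\bar r(p').$$
Replacing $p,p'$ by $1-p,1-p'$ in the second inequality gives (3). ∎

### A.6 PROOF OF COROLLARY 6

**(a)** Given $\mu$, the logit of $\pi_m^k$ has density proportional to $e^{\beta\mu^kz}(1+e^z)^{-\beta}$, and the second factor is log-concave. Take $S^k=\beta\mu^k$, so that $q(s)=s/\beta$. Since $R_B<1/2$, the vector $\mu$ is not almost surely uniform, and $q(S^J)$ is nonconstant. Proposition 5 and Theorem 3 give strict dominance on $(0,\phi_*]$.

Let $k^*$ maximize $\mu^k$. For both $\pi=\pi_1$ and $\pi=\pi_{\rm ens}$, Markov's inequality gives
$$\Pr\big(\max_k\pi^k\le1/2\big)\le2\,\mathbb E(1-\pi^{k^*})=2R_B.$$

**(b)** Represent a decision rule of coverage $\phi$ by a random vector $\zeta\ge0$, depending on $\mu$ and the members, with $\sum_k\zeta_k\le1$ and $\mathbb E\sum_k\zeta_k=\phi$. Its probability of an accepted correct answer is $\mathbb E\langle\zeta,\mu\rangle$. The maximum $G^*(\phi)$ is attained by a function $\zeta^*$ of $\mu$, which predicts $k^*$ and thresholds $\mu^{k^*}$, with fractional acceptance at ties.

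Dirichlet laws have full support. So at every $\phi>0$, the member accepts a class with $\mu^k<\mu^{k^*}$ with positive probability. Correcting these answers shows that $G_{\rm ind}(\phi)<G^*(\phi)$. Both functions are 1-Lipschitz, so
$$\Delta:=\min_{1-2R_B\le\phi\le1}\,[G^*(\phi)-G_{\rm ind}(\phi)]>0,$$
and $\Delta$ does not depend on $M$.

The ensemble's rule $\zeta_{\rm ens}$ maximizes $\mathbb E\langle\zeta,\pi_{\rm ens}\rangle$ at its coverage, and $\mathbb E\langle\zeta^*,\pi_{\rm ens}\rangle=G^*(\phi)$. Hence
$$G^*(\phi)-G_{\rm ens}(\phi)\le\mathbb E\langle\zeta_{\rm ens},\pi_{\rm ens}-\mu\rangle\le\mathbb E\|\pi_{\rm ens}-\mu\|_2\le\frac1{\sqrt{M(\beta+1)}},$$
where we used $\operatorname{Var}(\pi_m^k\mid\mu)=\mu^k(1-\mu^k)/(\beta+1)$. Together with (a), this proves the claim whenever $M>1/((\beta+1)\Delta^2)$. ∎

### A.7 PROOF OF PROPOSITION 7

**(a)** Let $\pi_m=(1-U_m,U_m)$ with $U_m<1/2$, so that both members predict class 1. The STD of SCE, $\big(\sum_m\|\pi_m-\pi_{\rm ens}\|_2^2/(M-1)\big)^{1/2}$, equals $|U_1-U_2|$. Let $T$ be uniform on $(0,\epsilon)$, and mix three populations.

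- With probability $(1-\gamma)/2$, let $Y=2$ and $U_1=U_2=T$.
- With probability $(1-\gamma)/2$, let $Y=1$ and let $(U_1,U_2)$ be $(T/2,3T/2)$ in uniformly random order.
- With probability $\gamma$, let $Y=2$ and let $(U_1,U_2)$ be uniform on $\{u\in(0,1/2)^2:|u_1-u_2|\ge\epsilon\}$.

The first two populations form $D$. Given $D$, for small $u$, the event $U_m\le u$ contains error mass $u/(2\epsilon)$ and correct mass $2u/(3\epsilon)$. So $e_D=3/7<1=e_A$. Given $A$, the joint density is bounded and the marginal densities have positive limits at 0. Thus (S1)–(S3) hold.

On $D$ we have $V=T$, and $A$ is negligible by (5). Hence the ensemble's risk tends to $1/2$. The limiting risk of each member tends to $3/7$ as $\gamma\to0$, so a small $\gamma>0$ proves the claim.

**(b)** In the Dirichlet model, let $\mu$ take the two values
$$\mu_1=(0.5,\,0.25,\,0.25),\qquad\mu_2=(0.49,\,0.49,\,0.02).$$
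Assumptions 2–4 and nondegeneracy hold as in A.6, since $\mu$ is not uniform. Give the member threshold $0.35$ and the ensemble threshold $0.4$. Given $\mu_i$, let $x_i$ and $y_i$ be their respective rejection probabilities. Let $z_i$ be the probability that the member's top class does not maximize $\mu_i$.

Stirling's formula and Laplace's method, applied to the Dirichlet density, give
$$\Pr(\pi_m\in Q\mid\mu)=\exp\Big(-\beta\min_{\pi\in Q}\mathrm{KL}(\mu\|\pi)+o(\beta)\Big)\qquad(\beta\to\infty)$$
for every convex polytope $Q$ with nonempty interior in the simplex. For the mean of two members the exponent doubles, because $\mathrm{KL}(\mu\|\cdot)$ is convex.

For either threshold $\tau$, the minimizer on $\{\max_k\pi^k\le\tau\}$ is $(\tau,\frac{1-\tau}2,\frac{1-\tau}2)$ for $\mu_1$ and $(\tau,\tau,1-2\tau)$ for $\mu_2$. To bound $z_1$, use $\{\pi^2\ge\pi^1\}$, whose minimizer is $(\frac38,\frac38,\frac14)$, and its mirror image $\{\pi^3\ge\pi^1\}$. To bound $z_2$, use $\{\pi^1+\pi^2\le2/3\}$. With $\mathrm{kl}$ denoting binary relative entropy, the exponents are as follows.

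| | $x_i$ | $y_i$ | $z_i$ (lower bound on exponent) |
|---|---|---|---|
| $i=1$ | $-\frac12\ln0.91\approx0.0472$ | $-\ln0.96\approx0.0408$ | $\frac14\ln\frac{32}{27}\approx0.0425$ |
| $i=2$ | $\mathrm{kl}(0.98,0.7)\approx0.2756$ | $2\,\mathrm{kl}(0.98,0.8)\approx0.3057$ | $\mathrm{kl}(0.98,\frac23)\approx0.3213$ |

Therefore $x_1,z_1=o(y_1)$ and $y_2,z_2=o(x_2)$. For large $\beta$, choose the probabilities $\omega_1,\omega_2$ of $\mu_1,\mu_2$ so that
$$\omega_1(y_1-x_1)=\omega_2(x_2-y_2)=:h>0.$$
The two classifiers then have equal coverage, and $\omega_1z_1+\omega_2z_2=o(h)$. Moreover,
$$G_{\rm ens}\le\sum_i\omega_i(1-y_i)\max_k\mu_i^k,\qquad G_{\rm ind}\ge\sum_i\omega_i\big[(1-x_i)\max_k\mu_i^k-z_i\big].$$
Subtracting gives $G_{\rm ind}-G_{\rm ens}\ge0.5h-0.49h-o(h)>0$ for large $\beta$. The two members have the same law, so the ensemble is strictly worse than both. ∎
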